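# Aligning the Multivariate Gaussian NLL with Selective Prediction Takes Exponentially Many Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Above a variance floor, the univariate Gaussian negative log-likelihood (NLL) is a prior-weighted average of predict-or-abstain losses. We determine how far this interpretation extends to $D\ge2$ outputs. We consider tasks in which a decision-maker abstains or picks one of $m$ squared-loss options, and covariances above a floor with condition number at most $\kappa>1$. For fixed $D$, exact decision-alignment takes $m=\Theta_D(\kappa^{(D-1)/2})$ options, and a prior built from a random lattice attains this order. For fixed $\kappa$ and $D\to\infty$, we compute the largest NLL advantage per dimension that a calibrated model can hold over a calibrated rival that is at least as good on every $m$-option task. If $m^{2/D}\to\beta$, this advantage vanishes exactly when $\beta$ is at least Specht's ratio $S(\kappa)$. The high-dimensional lower bound persists when each option is a general translation-invariant decision about $o(D)$ linear functionals of the target.

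## 1 Introduction

Schneider et al. [1] call a metric *decision-aligned* if it ranks predictions as some prior-weighted average of downstream utilities does. The prior then shows which user the metric has in mind. They prove that the univariate Gaussian NLL is aligned with selective prediction once variances are bounded away from zero [1, Proposition 3.12]. For several outputs, they prove that it is not aligned with coordinate-wise selective prediction [1, Appendix G.2].

The negative result uses only that coordinate-wise decisions ignore correlations. One might therefore expect a modest enlargement of the family to restore alignment. For example, a user could choose among several portfolios of outputs, or several subsets of sensors, and predict only the one chosen. We show that **alignment can be restored, but only by users with exponentially many options.**

Our contributions are summarized in Table 1.

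1. We construct two calibrated models that the NLL ranks one way and every task with too few options weakly ranks the other way. This single pair rules out all priors (Section 3).
2. We construct a prior under which the NLL is exactly aligned. For fixed $D$, its number of options is optimal up to a constant factor (Section 4.1).
3. We construct priors that match our lower bound on misalignment at every exponential number of options as $D\to\infty$ (Section 4.2).

**Table 1.** Results for squared-loss options and covariances above a floor with condition number at most $\kappa$. Gaps are measured in nats per dimension, between calibrated models.

| Regime | Options $m$ | Result |
|---|---|---|
| $D=1$ | $1$ | aligned [1] |
| $D\ge2$ | $<D^{-D/2}\kappa^{(D-1)/2}$ | not aligned under any prior |
| $D\ge2$ | $\ge\frac D2\,3^D\kappa^{(D-1)/2}$ | aligned under the lattice prior |
| $D\to\infty$, $\kappa$ fixed | $e^{o(D)}$ | gap $\to\frac12\log S(\kappa)$ |
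| $D\to\infty$, $\kappa$ fixed | $m^{2/D}\to\beta$ | gap $\to\Delta(\beta,\kappa)$, zero iff $\beta\ge S(\kappa)$ |

## 2 Related work

**Scores as mixtures of decisions.** Regular binary proper scores are mixtures of threshold decisions [2, 3], and similar representations hold for quantiles and expectiles [4]. Kleinberg et al. [5] show that with at least four classes, no smoothly parametrized finite-dimensional family generates all bounded proper scores. We fix one score and ask how complex each of its components must be. To our knowledge, the two results of [1] above are the only earlier ones on this question for the Gaussian NLL and selective prediction.

**Multivariate scores.** The Gaussian NLL is, up to an affine map, the Dawid–Sebastiani score [6]. Alternatives such as the energy score can have little power to detect errors in correlations [7, 8], and one-dimensional projections do not determine the multivariate convex order [9]. Our reversal occurs at the population level between calibrated models, and it allows the user to choose a projection after seeing the forecast.

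**Random codebooks.** Minimizing a random quadratic form over exponentially many vectors is studied in communication with limited feedback, where random codebooks are known to be asymptotically optimal [10, 11]. Our estimates for a single menu of options follow that pattern of a union bound matched by random coding. Decision-alignment also requires handling options of any rank, arbitrary costs, and unnormalized priors across scales. Our bound on the index of a selected Poisson point uses an idea from the Poisson functional representation [12].

## 3 Implicit decision beliefs of the multivariate NLL

### 3.1 Selective prediction with several options

Fix $D\ge2$, $\varepsilon>0$ and $\kappa>1$. A prediction is a pair $(\mu,\Sigma)$ with $\mu\in\mathbb R^D$ and
$$\Sigma\in\mathcal C_\kappa:=\{\Sigma\succeq\varepsilon I:\ \operatorname{cond}(\Sigma)\le\kappa\}.$$
With residual $x=y-\mu$, the pointwise NLL is
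$$\ell(x,\Sigma)=\tfrac D2\log(2\pi)+\tfrac12\log\det\Sigma+\tfrac12x^\top\Sigma^{-1}x .$$

**Definition 3.1 ($m$-option task).** A task $\theta\in\Theta_m$ has between $1$ and $m$ options $(A_j,\lambda_j)$, with $A_j\succeq0$ and $\lambda_j\ge0$. It also has an abstention option with $A_0=0$ and $\lambda_0\in[0,\infty]$. Choosing $j$ and a point prediction $a$ costs $(y-a)^\top A_j(y-a)+\lambda_j$. The Bayes act takes $a=\mu$ and the first index $j(\Sigma)$ attaining the Bayes risk
$$R_\theta(\Sigma)=\min_j\{\operatorname{tr}(A_j\Sigma)+\lambda_j\}.$$

The option $A_j=vv^\top$ predicts the portfolio $v^\top y$, and a coordinate projection predicts a subset of outputs. The coordinate-wise utility of [1] is an average of one-option tasks.

A *prior* is a nonzero $\sigma$-finite measure $\nu$ on $\Theta_m$. Its *prior-weighted utility (PWU) metric* is the test-set average of
$$s_\nu(x,\Sigma)=\int\big(x^\top A_{j(\Sigma)}x+\lambda_{j(\Sigma)}\big)\,\nu(\mathrm d\theta).$$
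Fix any test-set size $n\ge2$. Following [1, Definition 3.1], the NLL is *decision-aligned* with $\Theta_m$ if some finite-valued PWU metric is, for each label vector, a strictly increasing function of the NLL. Let $m^*(D,\kappa)$ be the least $m$ for which this holds on $\mathcal C_\kappa$.

Our bounds use
$$G(\Sigma)=(\det\Sigma)^{1/D},\qquad\rho(\Sigma)=G(\Sigma)\,\frac{\operatorname{tr}\Sigma^{-1}}D,\qquad\rho_D(\kappa)=\max_{\Sigma\in\mathcal C_\kappa}\rho(\Sigma).$$
Thus $\rho$ is the ratio of the arithmetic to the geometric mean of the eigenvalues of $\Sigma^{-1}$. By convexity of the exponential, numbers in $[1,\kappa]$ with geometric mean $\kappa^\alpha$ have arithmetic mean at most $1-\alpha+\alpha\kappa$. Equality holds if they all lie in $\{1,\kappa\}$. Hence $\rho_D(\kappa)$ is at most, and tends as $D\to\infty$ to, Specht's ratio [13]
$$S(\kappa)=\max_{\alpha\in[0,1]}\frac{1-\alpha+\alpha\kappa}{\kappa^\alpha}=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\log\kappa}>1.$$
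The spectrum $(1,\kappa,\dots,\kappa)$ gives $\rho_D(\kappa)^{D/2}\ge D^{-D/2}\kappa^{(D-1)/2}$.

**Theorem 3.2 (Exact alignment).** *For all $D\ge2$ and $\kappa>1$,*
$$\rho_D(\kappa)^{D/2}\ \le\ m^*(D,\kappa)\ \le\ \tfrac D2\,3^D\kappa^{(D-1)/2}.$$
*In particular, $m^*(D,\kappa)=\Theta_D(\kappa^{(D-1)/2})$. If the condition number is unrestricted, no finite $m$ suffices.*

*Proof sketch.* Alignment forces the PWU to be affine in the NLL, which Proposition 3.7 excludes for smaller $m$. The upper bound is Proposition 4.2. See Appendix B.7. ∎

For two outputs, this gives $\sqrt\kappa/2<m^*\le9\sqrt\kappa$. For $D=100$ and $\kappa=10$, a spectrum with 32 ones and 68 tens has $\rho>1.85$, so $m^*>10^{13}$.

A failure of exact alignment could be numerically harmless, so we next measure its size.

**Definition 3.3 (Reversal gap).** A *calibrated model* $f$ for a target $Y$ is a random prediction with $Y\mid(\mu_f,\Sigma_f)\sim\mathcal N(\mu_f,\Sigma_f)$, where $\Sigma_f$ lies in a bounded subset of $\mathcal C_\kappa$. Its expected loss on task $\theta$ is $\mathbb ER_\theta(\Sigma_f)$, and its expected NLL is
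$$\mathrm{NLL}(f)=\tfrac D2\big(\log(2\pi e)+\mathbb E\log G(\Sigma_f)\big).$$
The *reversal gap* is
$$\Gamma_D(m,\kappa)=\frac1D\sup\big\{\mathrm{NLL}(g)-\mathrm{NLL}(f):\ \mathbb ER_\theta(\Sigma_g)\le\mathbb ER_\theta(\Sigma_f)\ \ \forall\theta\in\Theta_m\big\},$$
where $f,g$ range over calibrated models for a common target.

**Theorem 3.4 (Sharp trade-off).** *Fix $\kappa>1$ and $\beta\ge1$, and let $m_D$ be positive integers with $m_D^{2/D}\to\beta$. Put $G_\alpha(\delta)=(1+\delta)^{1-\alpha}(\kappa+\delta)^\alpha$. Then*
$$\lim_{D\to\infty}\Gamma_D(m_D,\kappa)=\Delta(\beta,\kappa):=\frac12\log\sup_{\alpha\in[0,1],\ \delta\ge0}\frac{G_\alpha(\delta)-\beta\delta}{\kappa^\alpha}.$$
*Moreover, $\Delta(1,\kappa)=\frac12\log S(\kappa)$, and $\Delta(\beta,\kappa)=0$ if and only if $\beta\ge S(\kappa)$.*

*Proof sketch.* Propositions 3.7 and 4.3 give matching bounds. See Appendix B.7. ∎

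### 3.2 A reversal on all small tasks

The lower bound needs only a monotonicity property of the Bayes risk.

**Definition 3.5 (Probes).** A *probe set* $\mathcal A$ is a nonempty set of positive semidefinite matrices of trace one. Write $q_{\mathcal A}(\Sigma)=\inf_{A\in\mathcal A}\operatorname{tr}(A\Sigma)$. A real Borel function $R$ on positive definite matrices is *$\mathcal A$-monotone* if
$$\operatorname{tr}(A\Sigma')\le\operatorname{tr}(A\Sigma)\ \ \forall A\in\mathcal A\quad\Longrightarrow\quad R(\Sigma')\le R(\Sigma).$$

Normalizing the nonzero $A_j$ shows that every $R_\theta$ with $\theta\in\Theta_m$ is monotone for a set of at most $m$ probes. Below, $\Lambda_O=O\Lambda O^\top$ for a Haar-random orthogonal matrix $O$.

**Lemma 3.6 (Probe barrier).** *Let $I\preceq\Lambda\preceq\kappa I$, $\delta>0$, $c_0\ge0$ and $t>0$ satisfy*
$$c_0+2t<b:=\log\frac{G(\Lambda+\delta I)}{G(\Lambda)}.$$
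*Then there are calibrated models $f,g$ for a common target with the following properties.*

1. *$\mathrm{NLL}(g)-\mathrm{NLL}(f)\ge tD$.*
2. *$\mathbb ER(\Sigma_g)\le\mathbb ER(\Sigma_f)$ whenever $R$ is monotone for some probe set $\mathcal A$ with*
$$\mathbb E\log\big(1+\delta/q_{\mathcal A}(\Lambda_O)\big)\le c_0.\tag{1}$$

*The inequality in 2 is strict unless $R$ is constant on all covariances that the two models report.*

*Proof sketch.* Model $g$ adds isotropic noise to a randomly rotated covariance, and model $f$ inflates it by a scalar. Isotropic noise does most relative harm in the low-variance directions. The NLL sees these directions, but a small probe set rarely finds them. Averaging over scales removes the effect of the costs. See Appendix B.1. ∎

**Proposition 3.7 (Reversal).**

*(i) If $1\le m<\rho_D(\kappa)^{D/2}$, there are calibrated models with $\mathrm{NLL}(f)<\mathrm{NLL}(g)$ such that $g$ is at least as good as $f$ on every task in $\Theta_m$.*

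*(ii) In the setting of Theorem 3.4, let $0<t<\Delta(\beta,\kappa)$. For all large $D$, there is such a pair for $\Theta_{m_D}$ with $\mathrm{NLL}(g)-\mathrm{NLL}(f)\ge tD$.*

*In both cases, the expected mean squared error and the expected energy score strictly prefer $g$.*

*Proof sketch.* The volume formula for an ellipsoid bounds a negative moment of $q_{\mathcal A}(\Lambda_O)$, which gives (1). See Appendix B.2. ∎

### 3.3 Beyond squared loss

A *$k$-marginal option* consists of a matrix $V\in\mathbb R^{D\times k}$ and a nonnegative measurable loss $\psi(z,V^\top y-a)$. The action is a shift $a\in\mathbb R^k$ together with an arbitrary auxiliary choice $z$. We assume that the Bayes risk is finite and Borel in $\Sigma$. Examples include the pinball loss, interval scores, and the continuous ranked probability score of a portfolio.

**Corollary 3.8.** *Let $1\le k_D=o(D)$. The pair in Proposition 3.7(ii) can be chosen so that $g$ is also at least as good as $f$ on every task that offers at most $m_D$ such $k_D$-marginal options and abstention.*

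*Proof sketch.* Each marginal can be covered by $e^{o(D)}$ probes, which leaves $\beta$ unchanged. See Appendix B.3. ∎

## 4 Prior-weighted utility metrics that attain the bounds

### 4.1 PWU construction

Let $V$ be a random nonempty set of nonzero vectors, with finitely many in each bounded set. Put $Q_V(\Sigma)=\min_{v\in V}v^\top\Sigma v$, and let $v_\Sigma$ be any measurably chosen minimizer.

If $V$ is finite, it defines a random task with zero-cost options $vv^\top/Q_V(I)$, $v\in V$. As in [1, Proposition 3.12], we draw the abstention cost independently from the density $\varepsilon\lambda^{-2}$ on $(\varepsilon,\infty)$. The user predicts when $\lambda$ exceeds $Q_V(\Sigma)/Q_V(I)$, which is at least $\varepsilon$. Integrating over $\lambda$ gives the pointwise PWU
$$s_V(x,\Sigma)=\varepsilon\,\mathbb E\left[\frac{(v_\Sigma^\top x)^2}{v_\Sigma^\top\Sigma v_\Sigma}+\log\frac{Q_V(\Sigma)}{Q_V(I)}-\log\varepsilon\right].\tag{2}$$
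For infinite $V$, we take (2) as the definition of $s_V$.

**Lemma 4.1 (Invariant menus).** *If the law of $V$ is invariant under $\mathrm{SL}_D(\mathbb R)$, then $\mathbb E\log\big(Q_V(\Sigma)/Q_V(I)\big)=\log G(\Sigma)$ for all $\Sigma\succ0$, and*
$$s_V(x,\Sigma)=\frac{2\varepsilon}D\,\ell(x,\Sigma)-\varepsilon\log(2\pi\varepsilon).\tag{3}$$

*Proof sketch.* Invariance gives the first identity. Differentiating it gives the quadratic term. See Appendix B.4. ∎

The space of lattices of covolume one in $\mathbb R^D$ carries an $\mathrm{SL}_D(\mathbb R)$-invariant probability measure [14]. Draw a lattice from it. Let $V_\kappa$ consist of its nonzero vectors that minimize $v^\top\Sigma v$ for some $\Sigma\in\mathcal C_\kappa$.

**Proposition 4.2 (Lattice prior).** *The task defined by $V_\kappa$ always has at most $\frac D2\,3^D\kappa^{(D-1)/2}$ distinct options, and its PWU satisfies (3) on $\mathcal C_\kappa$.*

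*Proof sketch.* Deleting vectors that are never chosen leaves (2) unchanged, and a packing argument counts the rest. See Appendix B.5. ∎

For $D=1$, (3) is the transformation found in [1]. In general, **the NLL is an affine function of the average loss of a user who either abstains or predicts one portfolio from a random lattice.**

### 4.2 Metric properties

Let $\omega_D$ be the volume of the unit ball. Let $P$ be a Poisson process on $\mathbb R^D$ with intensity $\mathrm dv/\omega_D$, and let $P_m$ be its $m$ shortest points. We call the PWU of $P_m$ the *Poisson PWU*. The *isotropic PWU* uses the single zero-cost option $I/D$ and the same abstention prior.

**Proposition 4.3 (Optimal approximate alignment).**

*(i) Let $0<\gamma\le1$ and $m\ge(1+\gamma)^D\rho_D(\kappa)^{D/2}$. For all $x$ and all $\Sigma\in\mathcal C_\kappa$,*
$$\left|\frac D2\Big(\frac{s_{P_m}(x,\Sigma)}\varepsilon+\log(2\pi\varepsilon)\Big)-\ell(x,\Sigma)\right|\le\frac{3D}2\,e^{-\gamma^2D/(100\kappa)}\big(x^\top\Sigma^{-1}x+\log\kappa\big).$$

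*(ii) Fix $\kappa$ and let $m_D^{2/D}\to\beta>1$. Uniformly over calibrated models, if the expected Poisson PWU weakly prefers $g$ to $f$, then $\mathrm{NLL}(g)-\mathrm{NLL}(f)\le(\Delta(\beta,\kappa)+o(1))D$.*

*(iii) For calibrated models, if the expected isotropic PWU weakly prefers $g$ to $f$, then $\mathrm{NLL}(g)-\mathrm{NLL}(f)\le\frac D2\log S(\kappa)$.*

*Proof sketch.* The full process satisfies (3), and its minimizer for $\Sigma$ usually lies among its $\rho(\Sigma)^{D/2}e^{o(D)}$ shortest points. If the menu is smaller than this, we use the minimizer for a better-conditioned matrix $\Sigma+\delta I$. See Appendix B.6. ∎

Part (i) needs no calibration. By part (iii) and Theorem 3.4, **subexponentially many options give no better limiting worst-case guarantee than one option that ignores all correlations.**

## 5 Conclusion

The selective-prediction interpretation of the Gaussian NLL extends to every dimension, but the user it describes has exponentially many options. With fewer options, a calibrated model can win on NLL while being no better on any task. For $\kappa=10$ and polynomially many options, the winning margin can approach $\frac12\log S(10)\approx0.31$ nats per dimension. No choice of prior repairs this, so a multivariate benchmark should state how many options its intended users have as well as their costs.

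## A Scope of the paper

Our lower bounds concern Gaussian predictions and the task families of Sections 3.1 and 3.3. Some restriction is necessary, since the NLL is aligned with the task whose loss is the NLL itself.

The reversing models are heteroscedastic: both the orientation and the scale of their covariances vary across instances. In Proposition 3.7(ii), the range of scales is bounded independently of $D$.

For fixed $\kappa$, we determine the exponential rate of approximate alignment, but not that of exact alignment. Theorem 3.2 places the limit points of $m^*(D,\kappa)^{2/D}$ in $[S(\kappa),9\kappa]$, and we leave their value open.

## B Omitted proofs

### B.1 Proof of Lemma 3.6

Rescaling all covariances preserves NLL differences and $\mathcal A$-monotonicity, so we assume $\varepsilon=1$.

*Step 1: The models.* Put
$$c=\frac{c_0+b-2t}2,\qquad w=\log\kappa+\log(1+\delta),\qquad L=w+\frac{4w^2+8tw}{b-c-2t}.$$
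Then $c_0<c<b-2t$. Also $b\le\log(1+\delta)$, because $\Lambda\succeq I$. Let $U$ be uniform on $[0,L]$ and independent of $O$. The covariances have the following laws.

| Probability | $\Sigma_f$ | $\Sigma_g$ |
|---|---|---|
| $L/(L+4w)$ | $e^{U+c}\Lambda_O$ | $e^U(\Lambda_O+\delta I)$ |
| $2w/(L+4w)$ | $e^wI$ | $I$ |
| $2w/(L+4w)$ | $e^{L+w}I$ | $e^LI$ |

All these matrices lie in $\mathcal C_\kappa$, between $I$ and $e^{L+w}I$.

Take $Y\sim\mathcal N(0,\tau I)$ with $\tau>e^{L+w}$. Each model draws its $\Sigma$ independently of $Y$ and observes $Y$ plus centered Gaussian noise of covariance $(\Sigma^{-1}-\tau^{-1}I)^{-1}$. It reports the posterior, which is Gaussian with covariance $\Sigma$. Both models are therefore calibrated for $Y$.

*Step 2: The NLL.* By the choice of $L$,
$$\mathrm{NLL}(g)-\mathrm{NLL}(f)=\frac D2\cdot\frac{L(b-c)-4w^2}{L+4w}\ge tD.$$

*Step 3: The risks.* Let $R$ and $\mathcal A$ be as in the lemma. Note that $R$ is nondecreasing in the semidefinite order. Put $r(u)=R(e^uI)$ and
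$$W=r(L)-r(w)\ge0,\qquad J=[r(w)-r(0)]+[r(L+w)-r(L)]\ge0.$$

Fix $O$, and put $\varphi(u)=R(e^u\Lambda_O)$ and $\zeta=\log(1+\delta/q_{\mathcal A}(\Lambda_O))$. Since $q_{\mathcal A}(\Lambda_O)\ge1$, we have $0\le\zeta\le\log(1+\delta)$. For each $A\in\mathcal A$,
$$\operatorname{tr}\big(A(\Lambda_O+\delta I)\big)=\operatorname{tr}(A\Lambda_O)+\delta\le e^\zeta\operatorname{tr}(A\Lambda_O).$$
Thus $R(e^u(\Lambda_O+\delta I))\le\varphi(u+\zeta)$.

For $0\le s\le\log(1+\delta)$ we have $I\preceq e^s\Lambda_O\preceq e^wI$, so $\varphi(L+s)-\varphi(s)\in[W,W+J]$. Using an oriented integral on the right,
$$\int_0^L[\varphi(u+\zeta)-\varphi(u+c)]\,\mathrm du=\int_c^\zeta[\varphi(L+s)-\varphi(s)]\,\mathrm ds\le(\zeta-c)W+wJ.$$

Neither $W$ nor $J$ depends on $O$. We average over $O$, apply (1), and add the contribution $2wJ$ of the last two rows of the table. This gives
$$(L+4w)\big(\mathbb ER(\Sigma_f)-\mathbb ER(\Sigma_g)\big)\ge(c-c_0)W+wJ\ge0.$$
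The middle expression vanishes only if $r(0)=r(L+w)$. In that case $R$ is constant between $I$ and $e^{L+w}I$. ∎

### B.2 Proof of Proposition 3.7

*Step 1: A moment bound.* Let $X\succ0$, and let $u$ be uniform on the unit sphere. Computing the volume of $\{v:v^\top Xv\le1\}$ in polar coordinates gives
$$\mathbb E(u^\top Xu)^{-D/2}=G(X)^{-D/2}.$$
Every probe $A$ is a convex combination of matrices $vv^\top$ with $|v|=1$. Jensen's inequality therefore gives $\mathbb E\operatorname{tr}(AX_O)^{-D/2}\le G(X)^{-D/2}$. Bounding a maximum by a sum,
$$\mathbb E\,q_{\mathcal A}(X_O)^{-D/2}\le|\mathcal A|\,G(X)^{-D/2}.\tag{4}$$

*Step 2: Part (i).* Put $\beta=m^{2/D}$, and choose $I\preceq\Lambda\preceq\kappa I$ with $\rho(\Lambda)>\beta$. Let $|\mathcal A|\le m$. As $D/2\ge1$, (4) implies $\mathbb E[1/q_{\mathcal A}(\Lambda_O)]\le\beta/G(\Lambda)$. By concavity of the logarithm, (1) holds with $c_0=\log(1+\delta\beta/G(\Lambda))$.

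Direct differentiation gives
$$\frac{\mathrm d}{\mathrm d\delta}G(\Lambda+\delta I)=\rho(\Lambda+\delta I).$$
For small $\delta>0$ we thus have $G(\Lambda+\delta I)>G(\Lambda)+\beta\delta$, that is, $b>c_0$. Lemma 3.6 applies with some $t>0$.

*Step 3: Part (ii).* We prove slightly more, for use in Corollary 3.8. Fix a sequence $0\le\eta_D\to0$. Consider all probe sets $\mathcal A$ that have a subset $\mathcal A_0$ of size at most $m_D$ with
$$q_{\mathcal A}(\Sigma)\ge q_{\mathcal A_0}(\Sigma)-\eta_D\qquad\text{whenever }I\preceq\Sigma\preceq\kappa I.\tag{5}$$

Since $0<t<\Delta(\beta,\kappa)$, there are $\alpha\in[0,1]$, $\delta>0$ and $\beta_2>\beta_1>\beta$ with
$$G_\alpha(\delta)-\beta_2\delta>e^{2t}\kappa^\alpha.$$
Let $\Lambda$ have $\lfloor\alpha D\rfloor$ eigenvalues $\kappa$ and all others $1$. Then $G(\Lambda)\to\kappa^\alpha$ and $G(\Lambda+\delta I)\to G_\alpha(\delta)$.

By (4) with $X=\Lambda+\delta I$ and Markov's inequality,
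$$\Pr\big[q_{\mathcal A_0}(\Lambda_O)+\delta\le G(\Lambda+\delta I)/\beta_1\big]\le m_D\,\beta_1^{-D/2}\to0.$$
Outside this event, and for large $D$, (5) gives $q_{\mathcal A}(\Lambda_O)+\delta\ge G_\alpha(\delta)/\beta_2$. On the event, we still have $q_{\mathcal A}(\Lambda_O)\ge1$. Hence (1) holds for all these $\mathcal A$ with
$$c_0=\log\frac{G_\alpha(\delta)}{G_\alpha(\delta)-\beta_2\delta}+m_D\,\beta_1^{-D/2}\log(1+\delta).$$
Now
$$b-c_0\to\log\frac{G_\alpha(\delta)-\beta_2\delta}{\kappa^\alpha}>2t,$$
so Lemma 3.6 applies for large $D$. Its parameters $w$ and $L$ stay bounded.

*Step 4: The other scores.* For a calibrated prediction, the expected squared error is $\operatorname{tr}\Sigma$. The expected energy score is $\frac12\mathbb E|Z-Z'|$ for independent $Z,Z'\sim\mathcal N(0,\Sigma)$. Since $|z|$ is proportional to $\mathbb E_u|u^\top z|$, this is a positive multiple of $\mathbb E_u\sqrt{u^\top\Sigma u}$. Each of $\operatorname{tr}\Sigma$ and $\sqrt{u^\top\Sigma u}$ is monotone for a single probe and strictly increasing under scaling. The strict form of Lemma 3.6 applies to each. ∎

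### B.3 Proof of Corollary 3.8

Suppose $V^\top\Sigma'V\preceq V^\top\Sigma V$. The centered marginal under $\Sigma$ then has the law of the centered marginal under $\Sigma'$ plus independent noise. Conditionally on this noise, it only changes the shift $a$. So the Bayes risk of the option under $\Sigma$ is at least its Bayes risk under $\Sigma'$.

It follows that the Bayes risk of the task is monotone for
$$\mathcal A=\{vv^\top:\ |v|=1,\ v\in\operatorname{range}V_j\text{ for some }j\}.$$
If this set is empty, the risk is constant and there is nothing to prove.

The unit sphere of each range has a $(k_D/D)$-net of size at most $(3D/k_D)^{k_D}=e^{o(D)}$. For unit vectors $v,v'$ and $0\preceq\Sigma\preceq\kappa I$, we have $|v^\top\Sigma v-v'^\top\Sigma v'|\le2\kappa|v-v'|$. Thus (5) holds with $\eta_D=2\kappa k_D/D$ and with $m_D(3D/k_D)^{k_D}$ in place of $m_D$. This sequence has the same $\beta$, so Step 3 of Appendix B.2 applies. ∎

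### B.4 Proof of Lemma 4.1

The matrix $B=(\Sigma/G(\Sigma))^{1/2}$ has determinant one, and $Q_V(\Sigma)=G(\Sigma)Q_{BV}(I)$. Hence
$$\xi=\log Q_V(\Sigma)-\log G(\Sigma)\qquad\text{and}\qquad\xi'=\log Q_V(I)$$
have the same law. Their difference is bounded, because $Q_V(\Sigma)/Q_V(I)$ lies between the extreme eigenvalues of $\Sigma$. Clip both variables to $[-K,K]$ and let $K\to\infty$. Dominated convergence gives $\mathbb E(\xi-\xi')=0$, which is the first claim.

For small $t$ of either sign, $Q_V(\Sigma+txx^\top)\le Q_V(\Sigma)+t(v_\Sigma^\top x)^2$. Divide by $Q_V(\Sigma)$, take logarithms and expectations, and use the first claim:
$$\log G(\Sigma+txx^\top)-\log G(\Sigma)\le t\,\mathbb E\frac{(v_\Sigma^\top x)^2}{v_\Sigma^\top\Sigma v_\Sigma}.$$
By Cauchy–Schwarz, the random ratio lies in $[0,x^\top\Sigma^{-1}x]$. Dividing by $t$ and letting $t\to0$ from both sides shows that its mean is $x^\top\Sigma^{-1}x/D$. Substituting into (2) proves (3). ∎

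### B.5 Proof of Proposition 4.2

The set $V_\kappa$ contains the Euclidean shortest vectors of the lattice. Its elements are at most $\sqrt\kappa$ times as long as these, so it is finite. It is measurable: the condition that a given integer combination of basis vectors is minimal for some $I\preceq\Sigma\preceq\kappa I$ is closed in the basis. On $\mathcal C_\kappa$ and at $I$, the set $V_\kappa$ has the same minima and minimizers as the whole punctured lattice. Lemma 4.1 therefore gives (3).

We count its elements by a Minkowski-type packing argument. Let $v$ be a longest element of $V_\kappa$, let $r=|v|$, and let $\Sigma\in\mathcal C_\kappa$ be a matrix for which $v$ is minimal. Let $K$ be the convex hull of $\pm v$ and the centered ball of radius $r/\sqrt\kappa$ in $v^\perp$. Every $z$ in that ball satisfies
$$z^\top\Sigma z\le\lambda_{\max}(\Sigma)\,r^2/\kappa\le\lambda_{\min}(\Sigma)\,r^2\le v^\top\Sigma v.$$
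So $K\subseteq\{z:z^\top\Sigma z\le v^\top\Sigma v\}$, and the interior of $K$ contains no nonzero lattice point.

Since $K$ is convex and symmetric, the sets $z+K/2$ with $z\in V_\kappa$ have disjoint interiors. They all lie in the centered ball of radius $3r/2$. Comparing volumes,
$$|V_\kappa|\cdot2^{-D}\cdot\frac2D\,\omega_{D-1}\,r^D\kappa^{-(D-1)/2}\le\omega_D(3r/2)^D.$$
As $\omega_D\le2\omega_{D-1}$, we get $|V_\kappa|\le D\,3^D\kappa^{(D-1)/2}$. Opposite vectors define the same option, which halves the count. ∎

### B.6 Proof of Proposition 4.3

In this proof, $v_X$ denotes the minimizer over the full process $P$. It is almost surely unique. The law of $P$ is $\mathrm{SL}_D(\mathbb R)$-invariant, and $Q_{P_m}(I)=Q_P(I)$.

*Step 1: The minimizer is usually on the menu.* We claim that, for $\operatorname{cond}(X)\le\kappa$ and $0<\gamma\le1$,
$$p(X):=\Pr[v_X\notin P_m]\le2e^{-\gamma^2D/(100\kappa)}+\frac{\big((1+\gamma)\rho(X)\big)^{D/2}}m.\tag{6}$$

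Applying the map $(X/G(X))^{1/2}$, which has determinant one, shows that
$$v_X=r\,G(X)^{1/2}X^{-1/2}u.\tag{7}$$
Here $u$ is uniform on the sphere and $r^D$ is an independent standard exponential variable. In particular, $r^2$ has the law of $Q_P(I)$.

Given $v_X$, the other points form a Poisson process outside the ellipsoid $\{v:v^\top Xv\le v_X^\top Xv_X\}$. The conditional mean number of points shorter than $v_X$ is therefore at most
$$|v_X|^D=r^D\big(G(X)\,u^\top X^{-1}u\big)^{D/2}.$$
On the event $u^\top X^{-1}u\le(1+\gamma)\operatorname{tr}(X^{-1})/D$, Markov's inequality yields the second term of (6).

It remains to bound the probability of the complementary event. Let $a_i$ be the eigenvalues of $X^{-1}$, rescaled to have sum $D$. Then $a_i\le\kappa$ and $\sum a_i^2\le\kappa D$. The probability in question is that of $\sum a_iZ_i^2>(1+\gamma)\sum Z_i^2$, for independent standard normal $Z_i$. By [15, Lemma 1], each of the events
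$$\sum a_iZ_i^2\ge D+2\sqrt{\kappa Dz}+2\kappa z,\qquad\sum Z_i^2\le D-2\sqrt{Dz}$$
has probability at most $e^{-z}$. Take $z=\gamma^2D/(100\kappa)$. Outside both events, the ratio of the two sums is at most $(1+0.22\gamma)/(1-0.2\gamma)\le1+\gamma$. This proves (6).

*Step 2: Part (i).* The integrands in (2) for $P$ and $P_m$ agree unless $v_\Sigma\notin P_m$. In any case, their first terms differ by at most $x^\top\Sigma^{-1}x$ and their second terms by at most $\log\kappa$. By (6),
$$p(\Sigma)\le2e^{-\gamma^2D/(100\kappa)}+(1+\gamma)^{-D/2}\le3e^{-\gamma^2D/(100\kappa)}.$$
The claim follows from (3) for $P$.

*Step 3: Part (ii).* Put $H(\Sigma)=\mathbb E\log\big(Q_{P_m}(\Sigma)/Q_P(I)\big)$ with $m=m_D$. The expected PWU of a calibrated model $f$ is $\varepsilon(1-\log\varepsilon+\mathbb EH(\Sigma_f))$. It therefore suffices to show, uniformly on $\mathcal C_\kappa$, that
$$0\le H(\Sigma)-\log G(\Sigma)\le2\Delta(\beta,\kappa)+o(1).\tag{8}$$

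The left inequality follows from $P_m\subseteq P$ and Lemma 4.1. The middle expression is invariant under scaling, so for the right inequality we assume $I\preceq\Sigma\preceq\kappa I$.

Fix $1<\beta'<\beta$. If $\rho(\Sigma)\le\beta'$, put $\delta=0$. Otherwise choose $\delta>0$ with $\rho(\Sigma+\delta I)=\beta'$. This is possible because $\rho(\Sigma+\delta I)$ is continuous and tends to $1$ as $\delta\to\infty$. In both cases, $X=\Sigma+\delta I$ satisfies
$$\operatorname{cond}(X)\le\kappa,\qquad\rho(X)\le\beta',\qquad\delta\rho(X)=\delta\beta'.$$
Applying (6) with a fixed $\gamma\in(0,1]$ such that $(1+\gamma)\beta'<\beta$ gives $p(X)\to0$ uniformly.

If $v_X\in P_m$, then $Q_{P_m}(\Sigma)\le v_X^\top\Sigma v_X$. In any case, the shortest point of $P$ gives $Q_{P_m}(\Sigma)\le\kappa\,v_X^\top\Sigma v_X$. By (7),
$$v_X^\top\Sigma v_X=r^2\,G(X)\big(1-\delta\,u^\top X^{-1}u\big).$$
The expectations $\mathbb E\log r^2$ and $\mathbb E\log Q_P(I)$ are equal and finite. Jensen's inequality in $u$ now yields
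$$H(\Sigma)\le\log\big(G(X)-\delta\beta'\big)+p(X)\log\kappa.$$

Write $G(\Sigma)=\kappa^\alpha$. Convexity of $s\mapsto\log(e^s+\delta)$ on $[0,\log\kappa]$ gives $G(X)\le G_\alpha(\delta)$. Hence $H(\Sigma)-\log G(\Sigma)\le2\Delta(\beta',\kappa)+o(1)$.

Finally, $e^{2\Delta(\cdot,\kappa)}$ is a supremum of affine functions. By the AM–GM inequality, it is at most $S(\kappa)$ on $[1,\infty)$. It is thus convex and finite, hence continuous on $(1,\infty)$. Letting $\beta'\uparrow\beta$ proves (8).

*Step 4: Part (iii).* The expected isotropic PWU has the same form as in Step 3, with $H(\Sigma)=\log(\operatorname{tr}\Sigma/D)$. The comparison of means in Section 3.1 gives $0\le H-\log G\le\log S(\kappa)$. ∎

### B.7 Proofs of Theorems 3.2 and 3.4

**Theorem 3.2.** The upper bound follows by averaging (3) over the test set, using Proposition 4.2.

For the lower bound, suppose the NLL is aligned with $\Theta_m$ under $\nu$. Fix a label vector, with transformation $h$. Predictions that have the same residual $x$ and the same covariance $\Sigma$ at every instance give
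$$h(\ell(x,\Sigma))=s_\nu(x,\Sigma).$$

We show that $h$ is affine by the argument of [1, Appendix C.4]. Take $\Sigma=\varepsilon I$ and $x=\sqrt z\,x_0$, with $x_0\ne0$ and $z\ge0$. Both $\ell$ and $s_\nu$ are affine in $z$, and $\ell$ sweeps out its entire range. Hence $s_\nu=a\ell+a'$ everywhere, for constants $a>0$ and $a'$.

By Tonelli's theorem, every calibrated model then satisfies
$$\int\mathbb ER_\theta(\Sigma_f)\,\nu(\mathrm d\theta)=a\,\mathrm{NLL}(f)+a'.$$
If $m<\rho_D(\kappa)^{D/2}$, this contradicts Proposition 3.7(i). Alignment with unrestricted condition number would imply alignment on every $\mathcal C_\kappa$. This is impossible for finite $m$, because $\rho_D(\kappa)\to\infty$ as $\kappa\to\infty$. ∎

**Theorem 3.4.** The AM–GM inequality gives $G_\alpha(\delta)-\delta\le1-\alpha+\alpha\kappa$, with equality in the limit $\delta\to\infty$. Thus $\Delta(1,\kappa)=\frac12\log S(\kappa)$.

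Each $G_\alpha$ is concave with $G_\alpha(0)=\kappa^\alpha$. So $\Delta(\beta,\kappa)=0$ exactly when
$$\beta\ge\max_\alpha G_\alpha'(0)=\max_\alpha\frac{\alpha+(1-\alpha)\kappa}{\kappa^{1-\alpha}}=S(\kappa).$$

Proposition 3.7(ii), together with $\Gamma_D\ge0$, gives $\liminf\Gamma_D(m_D,\kappa)\ge\Delta(\beta,\kappa)$. Conversely, if $g$ is at least as good as $f$ on all of $\Theta_{m_D}$, then both the Poisson and the isotropic PWU weakly prefer $g$. The matching upper bound follows from Proposition 4.3(ii) when $\beta>1$, and from Proposition 4.3(iii) when $\beta=1$. ∎
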